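# Asynchronous Gibbs sampling without contraction: exactness and sharp bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Gibbs sampling lets the workers of a cluster update coordinates using out-of-date information. Terenin, Simpson and Draper added a Metropolis–Hastings correction and proved, under a uniform contraction assumption, that an associated iteration on probability measures converges to the target. We remove that assumption: the iteration converges for every positive continuous density with finite continuous marginals, from every start, under unbounded delays. Since the iteration treats workers as independent, we then study the corrected algorithm itself. It can be biased even when the contraction assumption holds. On finite spaces, if messages are selected independently and none has probability above $1/r$, the worst-case bias has exact order $1/r$, with a constant that does not depend on the number of workers, the network or the delays. On continuous spaces too, if $r\to\infty$ or if workers serve their backlogs in random order, the algorithm converges in total variation if and only if its states are tight. Tightness is automatic for compact spaces and for bounded interactions.

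## 1 Introduction

Gibbs sampling is sequential, and a common way to distribute it is to let workers proceed without waiting for one another (Newman et al., 2009). This changes the limiting distribution, and can cause divergence on Gaussian targets (Johnson et al., 2013). De Sa et al. (2016) and Daskalakis et al. (2018) bound the error under Dobrushin's weak-dependence condition. Exact alternatives coordinate the workers, through waiting on reliable channels (Feng et al., 2021) or through a manager (Zhou et al., 2021).

The closest work to ours is that of Terenin, Simpson and Draper (2020), henceforth TSD, extended by Terenin and Xing (2017). Their workers apply a Metropolis–Hastings (MH) test to each value they receive. Their convergence theorem leaves two gaps. It assumes one-step contraction in total variation, which no single-coordinate sampler of a density on $\mathbb R^d$ satisfies when $d\ge2$. It also concerns an iteration that replaces the workers' joint law by the product of its marginals at each step, so it does not describe the law of the algorithm.

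That iteration is a form of nonlinear MCMC (Andrieu et al., 2011). For particle versions of such samplers, Clarté et al. (2019) prove fixed-time limits, and Vuckovic (2022) proves a time-uniform $O(1/N)$ bound for $N$ particles driven by independent auxiliary chains. Errors of order $1/N$ are also known for stable Markovian mean-field models (Gast, 2017). Chains that propose to one another are exact if updated in turn using current states (Campillo and Rossi, 2006), and can be biased if updated simultaneously (Sprungk et al., 2023). These results do not cover our setting, where information feeds back through arbitrary delays and each proposal is a value that the sender has itself used.

In this work, we address both gaps without changing the messages or the acceptance rule. Theorem 2 contains the theorem of TSD and dispenses with contraction. Theorem 3 gives conditions on the order of service under which the algorithm itself is exact, even with two workers. Theorem 4 determines the order of its bias when that order is only partly random.

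## 2 Asynchronous Gibbs Sampling

We use the following notation.

1. $X=X_1\times\dots\times X_d$. Each factor is a nondegenerate closed interval, possibly unbounded, with Lebesgue measure, or a subset of $\mathbb Z$ with counting measure.
2. $\pi$ is the target, with density $f$ and full conditionals $f_j(z\mid x)$. It is *regular* if $f$ is positive and continuous and all its marginal densities are finite and continuous.
3. Worker $i\in\{1,\dots,m\}$ holds a state $X_i^t\in X$ and owns a nonempty set $C_i$ of coordinates. Every coordinate has at least one owner.
4. $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

We run the corrected algorithm of TSD in rounds, from arbitrary initial states.

**Algorithm 1 (Corrected asynchronous Gibbs).** In round $t$, each worker $i$ does the following.

- (i) Set $Y=X_i^{t-1}$, choose $J$ uniformly from $C_i$, and overwrite coordinate $J$ with $Z\sim f_J(\cdot\mid Y)$.
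- (ii) Transmit the message $(J,Y,Z)$, labelled $(i,t)$.
- (iii) Take the message labelled $Q_{(i,t)}$, which comes from an earlier round, or take none if $Q_{(i,t)}=\varnothing$. If the message is $(j,y,z)$ and the current state is $x$, overwrite $x_j$ with $z$ with probability
$$\min\Big\{1,\frac{f_j(z\mid x)\,f_j(x_j\mid y)}{f_j(x_j\mid x)\,f_j(z\mid y)}\Big\}.\tag{1}$$

The *routing* $Q$ records the network, the delays and the losses. It is independent of the initial states and of all other randomness in the algorithm.

Write $G_i$ for the kernel of step (i). Write $M_{s,y}$ for the kernel that chooses $j$ uniformly from $C_s$, draws a fresh $z\sim f_j(\cdot\mid y)$, and applies (1). Both are $\pi$-reversible.

### 2.1 The iteration on measures

In the framework of TSD, worker $i$ has $\pi$-invariant kernels $P_{i,y}$, measurably indexed by the states $y=(y_s)_{s\ne i}$ of the other workers. For corrected Gibbs sampling,
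$$P_{i,y}=\frac1m\Big(G_i+\sum_{s\ne i}M_{s,y_s}\Big).\tag{2}$$
At step $k$, each worker $i$ in a set $I^k$ updates its probability measure by
$$\varepsilon_i^k=\int \varepsilon_i^{\sigma_{ii}(k)}P_{i,y}\ \prod_{s\ne i}\varepsilon_s^{\sigma_{is}(k)}(dy_s),\tag{3}$$
and the others keep $\varepsilon_i^k=\varepsilon_i^{k-1}$. As in TSD, we require only that $\sigma_{is}(k)<k$, that $\sigma_{is}(k)\to\infty$, and that every worker updates infinitely often. TSD prove convergence assuming that
$$\|\mu P_{i,y}-\pi\|_{\rm TV}\le\rho\|\mu-\pi\|_{\rm TV}\quad\text{for all }\mu,\tag{4}$$
where their proof uses one constant $\rho<1$ for all $i$ and $y$.

**Theorem 2 (Convergence without contraction).**

*(a) Let $X$ be any Polish space. Suppose that each $P_{i,y}$ either satisfies (4) with its own constant $\rho_{i,y}<1$, or is reversible with $\|P_{i,y}^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for $\pi$-almost every $x$. Then $\varepsilon_i^k\to\pi$ in total variation for all $i$ if and only if the $\pi$-singular mass of $\varepsilon_i^k$ tends to zero for all $i$. This holds if every $\varepsilon_i^0\ll\pi$, and it holds from every start under the assumption of TSD.*

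*(b) For the kernels (2) and any regular target, $\varepsilon_i^k\to\pi$ in total variation for all $i$, from every start.*

*Proof.* Appendix A.2. ∎

### 2.2 The algorithm itself

We consider two kinds of routing.

- **Independent routing.** The $Q_{(i,t)}$ are independent. The routing has *spread* $r_t$ if $\mathbb P(Q_{(i,t)}=u)\le1/r_t$ for every worker $i$ and message $u$. It has *coverage* $\gamma\in(0,1]$ if, for all large $t$ and all $j\notin C_i$, the sender of $Q_{(i,t)}$ owns $j$ with probability at least $\gamma$.
- **Random-order service.** Here $m\ge2$, and each message reaches all other workers after a fixed number of rounds. Each worker keeps one queue per sender. In each round, worker $i$ chooses $s$ uniformly from $\{1,\dots,m\}$. If $s\neq i$ and queue $s$ is nonempty, it removes and processes a uniformly chosen message from that queue.

Spread can come from having many possible senders, from variable delays, or from both.

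**Theorem 3 (Exactness).** *Let $\pi$ be regular. Run Algorithm 1 with random-order service, or with independent routing having positive coverage and spread $r_t\to\infty$. Then*
$$\|\mathrm{Law}(X_i^t)-\pi\|_{\rm TV}\to0\quad\text{for every }i$$
*if and only if the family $\{X_i^t\}_{i,t}$ is tight. Tightness holds whenever $f=e^V\prod_jg_j(x_j)$ with $V$ bounded and $g_j$ probability densities. In particular, it holds whenever $X$ is compact.*

*Proof.* Appendix A.3. ∎

**Theorem 4 (Sharp bias).** *Let $X$ be finite and $\pi$ positive. Use independent routing with coverage $\gamma$ and spread $r_t\ge r$ for all large $t$. Suppose that $\mathbb P(Q_{(i,t)}=u)\to0$ for each $i$ and each fixed message $u$. Then*
$$\limsup_{t\to\infty}\ \max_i\|\mathrm{Law}(X_i^t)-\pi\|_{\rm TV}\le\frac{K}{r},$$
*where $K$ depends only on $\pi$ and $\gamma$. Conversely, there is a target on $\{-1,1\}^2$ such that, for every integer $r\ge1$, some such routing with $\gamma=1$ has limiting error at least $1/(104r)$ on every worker.*

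*Proof.* Appendix B gives the upper bound and Section 3.2 the lower bound. ∎

The test (1) is valid when the proposed value is a fresh draw. For Theorem 3, we show that a message selected at random from many behaves like one, because a few states known to finite precision cannot carry information about many independent draws. For Theorem 4, we show that one update has influence of order $1/r$ on later transition kernels, and that feedback does not amplify it exponentially.

## 3 Examples

### 3.1 Gaussian targets and the role of positivity

For a density on $\mathbb R^d$ with $d\ge2$, the measure $\delta_xP_{i,y}$ is supported on $d$ lines. Its distance from $\pi$ is one, so (4) fails. Theorem 2(b) nevertheless covers every nondegenerate Gaussian, including those on which the uncorrected algorithm diverges.

Positivity cannot be replaced by irreducibility of the sequential sampler. Let $\pi$ be uniform on $\{(0,0),(0,1),(1,0)\}$, and let worker $i\in\{1,2\}$ own coordinate $i$. Start worker 1 at $(0,1)$ and worker 2 at $(1,0)$. Both always draw $0$, and every ratio in (1) is zero, so neither ever moves.

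### 3.2 Two spins: the correction leaves a bias

Let $\pi(x)=(2+x_1x_2)/8$ on $\{-1,1\}^2$. Take two groups of $r$ workers, one owning each coordinate. From round 2 on, each worker processes the previous round's message from a uniformly chosen member of the other group. No worker processes a message twice. Any two rows of a kernel (2) overlap here, so the assumption of TSD holds.

Let $a_i^t$ be the spin that worker $i$ does not own. Its Gibbs draw in round $t$ is $a_i^{t-1}(2\chi_i^t-1)$, where $\chi_i^t\sim\mathrm{Bernoulli}(3/4)$. Suppose its sender is $s$. The probability (1) equals $1/9$ if $\chi_i^t=\chi_s^{t-1}=1$ and $a_i^{t-1}\ne a_s^{t-2}$, and equals one otherwise. Hence, with independent $B_i^t\sim\mathrm{Bernoulli}(8/9)$,
$$a_i^t=a_s^{t-2}(2\chi_s^{t-1}-1)+(a_i^{t-1}-a_s^{t-2})\,\chi_i^t\chi_s^{t-1}B_i^t.\tag{5}$$

The array $(a^{t-1},\chi^t,a^t)$ is a finite Markov chain that can reach the all-ones state in three rounds from anywhere. It therefore converges to a unique stationary law, which is invariant under permutations within groups and exchange of the groups. We compute under that law.

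For $i,s$ in different groups, put $c=\mathbb E[a_i^ta_s^{t-1}]$ and $c_0=\mathbb E[a_i^ta_s^t]$. The variables $\chi_i^t$, $\chi_s^{t-1}$, $B_i^t$ and the pair $(a_i^{t-1},a_s^{t-2})$ are independent. Multiplying (5) by the worker's own draw gives
$$\mathbb E[X_{i1}^tX_{i2}^t]=\frac c4+\frac{1-c}2=\frac12-\frac c4.$$
The correct value is $1/2$, so the total variation error is at least $|c|/8$.

Let $\mathcal F_t$ be the history through round $t$, and put $\tilde\chi=\chi-3/4$. Below, $i'$ ranges over the group of $i$, and $s'$ over that of $s$. From (5),
$$\mathbb E[a_i^t\mid\mathcal F_{t-1}]=\tfrac12a_i^{t-1}+U_i,\qquad U_i=\frac2{3r}\sum_{s'}\tilde\chi_{s'}^{t-1}(2a_{s'}^{t-2}+a_i^{t-1}),$$
$$h_s:=\mathbb E[\tilde\chi_s^{t-1}a_s^{t-1}\mid\mathcal F_{t-2}]=\frac1{6r}\sum_{i'}(a_s^{t-2}-a_{i'}^{t-3})\chi_{i'}^{t-2}.$$
Thus $h_sa_s^{t-2}=|h_s|\le1/3$ and $\mathbb E|h_s|=(1-c)/8$. Given $\mathcal F_{t-2}$, different workers act independently in round $t-1$. Therefore
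$$e:=\mathbb E[U_ia_s^{t-1}]=\frac2{3r}\mathbb E\big[h_s(2a_s^{t-2}+a_i^{t-1})\big]\ge\frac2{3r}\mathbb E|h_s|=\frac{1-c}{12r},$$
$$\mathbb E[U_iU_s]=\frac4{9r^2}\mathbb E[h_ih_s]\ge-\frac29e.$$
Now $c_0=c_0/4+e+\mathbb E[U_iU_s]$ gives $c_0\ge0$. Then $c=c_0/2+e\ge(1-c)/(12r)$, so $c\ge1/(12r+1)$. The limiting error is at least
$$\frac1{8(12r+1)}\ge\frac1{104r}.$$

This proves the lower bound in Theorem 4. For $r=1$, it shows that the corrected algorithm is biased with two workers, no losses and a delay of one round.

## 4 Discussion

The iteration (3) needs no assumption on convergence rates, but its convergence does not imply that of the algorithm. The algorithm is also affected by the dependence between a worker and the messages it selects. Selecting at random from a growing pool removes this dependence in the limit, without any weak-dependence condition on the target.

We do not prove tightness of Algorithm 1 for correlated Gaussians, so Theorem 3 is conditional for those targets. Tightness is also a delicate issue in adaptive MCMC (Craiu et al., 2015). The rate $1/r$ is proved only on finite spaces, with a constant that may be very large in high dimension. Theorems 3 and 4 use rounds and exclude routing that depends on sampled values. None of our results asserts a speedup over sequential sampling.

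## A Appendix: convergence analysis

We first study one chain whose proposal distributions are chosen independently of it. We then reduce both the iteration and the algorithm to that case.

For a sub-probability measure $\mu$, put $D(\mu)=1-(\mu\wedge\pi)(X)$. This equals $\|\mu-\pi\|_{\rm TV}$ when $\mu$ is a probability measure. It is convex, and it does not increase when $\mu$ is enlarged or moved by a $\pi$-invariant kernel.

### A.1 One chain in an independent environment

**Definition 5 (Elementary steps).** An *elementary step* is the identity, a Gibbs update of a coordinate $j$, or an MH update of $j$ with proposal $f_j(\cdot\mid y)$. In the last case $y$ is its *parameter*. A coordinate is *refreshed* when a Gibbs draw or an accepted proposal is written into it.

Tracking unrefreshed coordinates is an idea from Roberts and Rosenthal (2006).

**Lemma 6 (Mixing).** *Let $\pi$ be regular. Obtain $\xi_n$ from an arbitrary $\xi_0$ by applying elementary steps selected independently of one another and of $\xi_0$. Suppose there are a compact set $K$, a number $c>0$, and infinitely many disjoint blocks of $\ell$ consecutive steps such that, in each block, with probability at least $c$ every coordinate is selected and all parameters lie in $K$. Let $\mu_n$ be the law of $\xi_n$ restricted to the event that every coordinate has been refreshed. Then $D(\mu_n)$ decreases to zero.*

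*Proof.* Let $A_n$ be the set of unrefreshed coordinates. The pair $(\xi_n,A_n)$ is a Markov chain whose steps preserve $\pi\otimes\delta_\emptyset$. Its total variation distance from that law is $u_n=D(\mu_n)$, which is therefore non-increasing. By convexity and dominated convergence, we may assume that $\xi_0=x$ is deterministic.

We first prove that $(\xi_n)$ is tight. Let $\Lambda_A$ be $\pi$ conditioned on agreeing with $x$ on $A$. It is a probability measure by regularity. The law $\nu_{n,A}$ of $\xi_n$ restricted to $\{A_n=A\}$ is absolutely continuous with respect to $\Lambda_A$, since every refresh has a density.

Fix $\eta>0$. The sets $A_n$ decrease, so there is an $n_0$ after which they are constant with probability at least $1-\eta$. Choose $R$ with $\sum_A(\nu_{n_0,A}-R\Lambda_A)^+(X)\le\eta$. An elementary step, restricted to refreshing nothing in $A$, maps $\Lambda_A$ to a measure bounded by $\Lambda_A$. Indeed, it preserves $\Lambda_A$ if $j\notin A$, and can only remove mass if $j\in A$. So for $n\ge n_0$, the law of $\xi_n$ is bounded by $R\sum_A\Lambda_A$ plus a measure of mass $2\eta$. This proves tightness.

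Fix a compact box $B$ of positive measure. Choose a compact box $K'\supseteq B$ having mass at least $1-\eta$ under $\pi$ and under the law of every $\xi_n$. An MH step from $x'$ writes $z$ into coordinate $j$ with density
$$\min\{f_j(z\mid y),\ f_j(x'_j\mid y)f_j(z\mid x')/f_j(x'_j\mid x')\}.$$
This density and the Gibbs density are bounded away from zero over $x'\in K'$, $y\in K$ and $z\in B_j$. Hence, from any $(x',A)$ with $x'\in K'$, the kernel of each designated block dominates $c'\,\mathrm{Unif}(B)\otimes\delta_\emptyset$, for one constant $c'>0$.

The positive and negative parts of $\mathrm{Law}(\xi_n,A_n)-\pi\otimes\delta_\emptyset$ each put mass at least $u_n-\eta$ over $K'$. Across a designated block, therefore, $u_{n+\ell}\le u_n-c'(u_n-\eta)^+$. Thus $\lim u_n\le\eta$, and $\eta$ was arbitrary. ∎

### A.2 The iteration

Fix a worker $i$. The *parent* of a step $k\ge1$ is $\sigma_{ii}(k)$ if $i\in I^k$, and $k-1$ otherwise. This defines a tree rooted at $0$. Each vertex has finitely many children, because $\sigma_{ii}(k)\to\infty$.

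Call an infinite path from the root a *lineage*. Every lineage contains infinitely many updates: otherwise it would contain all sufficiently large $k$, and worker $i$ would stop updating.

**Lemma 7 (Lineages).** *Suppose that $b_k$ never increases from parent to child, and is eventually below $\delta$ on every lineage. Then $\limsup_k b_k<\delta$.*

*Proof.* The set $\{k:b_k\ge\delta\}$ is closed under taking parents and contains no lineage. By König's lemma it is finite, say contained in $[0,k_0)$. Choose $k_1\ge k_0$ such that every $k>k_1$ has parent at least $k_0$. Then $b_k\le\max_{k_0\le l\le k_1}b_l<\delta$ for every $k\ge k_0$. ∎

**Proof of Theorem 2(b).** Along a lineage, $\varepsilon_i^k$ is the law of a chain of independently selected elementary steps. After $d$ updates, all coordinates have been refreshed with positive probability, so $D(\varepsilon_i^k)<1$. Lemma 7 gives $\limsup_kD(\varepsilon_s^k)<1$ for every worker $s$.

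Consequently there are a compact set $K$ and $c>0$ with $\varepsilon_s^k(K)\ge c$ for all $s$ and all large $k$. Every sufficiently late block of $d$ updates on a lineage then satisfies the condition of Lemma 6 with probability at least $(c/(md))^d$. Hence $D(\varepsilon_i^k)\to0$ on every lineage. Lemma 7 finishes the proof. ∎

**Proof of Theorem 2(a).** The singular mass of $\mu$ is at most $D(\mu)$, which gives necessity.

For sufficiency, let $P^*$ denote the adjoint in $L^2(\pi)$, so that $(g\pi)P=(P^*g)\pi$. We use a form of the weak Poincaré inequality of Röckner and Wang (2001). For $P=P_{i,y}$ and $\delta>0$, define
$$\Gamma_y(\delta)=\inf\{\mathrm{Var}_\pi g-\mathrm{Var}_\pi P^*g:\ 0\le g\le1,\ \mathrm{Var}_\pi g\ge\delta\},$$
with $\inf\emptyset=1$. This is measurable in $y$, since $L^2(\pi)$ is separable. It is positive under either hypothesis.

- If $P$ satisfies (4), put $u=g-\pi(g)$. Taking $\mu=(1+u)\pi$ gives $\|P^*u\|_1\le\rho\|u\|_1$. For a stationary transition $(\xi_0,\xi_1)$, the decrease in variance equals $\mathbb E(u(\xi_0)-P^*u(\xi_1))^2$. This is at least $(1-\rho)^2\|u\|_1^2\ge(1-\rho)^2\delta^2$.
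- If $P$ is reversible and convergent, put $v_n=\mathrm{Var}_\pi P^ng$. Then $v_n\le\int\|P^n(x,\cdot)-\pi\|_{\rm TV}^2\,\pi(dx)\le\delta/2$ for some $n$ not depending on $g$. By the spectral theorem, $v_k-v_{k+1}$ is non-increasing in $k$. Hence $v_0-v_1\ge\delta/(2n)$.

Suppose the singular masses tend to zero. Then $D(\varepsilon_s^k)<1$ eventually, and Lemma 7 gives $\limsup_kD(\varepsilon_s^k)<1$. So at all late updates, the law of $y$ in (3) dominates a measure $\nu\le\pi^{\otimes(m-1)}$ whose mass is at least a fixed $c>0$. Choose $a>0$ with $\pi^{\otimes(m-1)}\{\Gamma_y(\delta)<a\}\le c/2$. By convexity of variance, each late update reduces the variance of any $0\le g\le1$ by at least $ac/2$, as long as that variance is at least $\delta$. By scaling, every bounded density therefore converges in $L^2(\pi)$ to its mean when propagated along a lineage.

Given $\eta>0$, some $\varepsilon_i^k$ on the lineage dominates a measure with bounded density and mass at least $1-\eta$. Propagating this measure shows that $\lim D(\varepsilon_i^k)\le\eta$ along the lineage. Lemma 7 gives convergence.

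Finally, invariant kernels preserve absolute continuity. Under the assumption of TSD, an update kernel sends $\pi$-almost every point into a given null set with probability zero, and every point with probability at most $\rho$. Each update thus multiplies singular mass by at most $\rho$, and Lemma 7 shows that this mass tends to zero. ∎

### A.3 The algorithm

The next lemma uses the chain rule for mutual information, in the spirit of Russo and Zou (2016). Comparison over a fixed window is the standard method for adaptive MCMC (Roberts and Rosenthal, 2007).

**Lemma 8 (Random messages are nearly fresh).** *Let $(\mathcal G_u)_{u=0}^n$ be a filtration. For $u\ge1$, let $\omega_u$ be $\mathcal G_u$-measurable and independent of $\mathcal G_{u-1}$, and let $\kappa_u$ be $\mathcal G_{u-1}$-measurable. Let $\kappa_*$ be any random variable. Suppose that $\kappa_*$ and each $\kappa_u$ take at most $N$ values.*

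*For a tuple $q$ of $L$ distinct indices, let $e(q)$ be the total variation distance between the joint law of $(\omega_{q_a})_a$ and $(\kappa_*,(\kappa_{q_a})_a)$ and the product of their two laws. If $Q_1,\dots,Q_L$ are independent and $\mathbb P(Q_a=u)\le1/r$ for every index $u$, then*
$$\mathbb E[e(Q);\ Q\text{ has distinct indices}]\le L\sqrt{\frac{\log N}{2r}}.$$
*Entries equal to $\varnothing$ are allowed and are omitted from the tuples.*

*Proof.* Write $\kappa=(\kappa_*,(\kappa_{q_a})_a)$, and let $\kappa^{(a)}$ omit $\kappa_{q_a}$. Apply the chain rule in increasing order of the indices. Since $\omega_u$ is independent of $\mathcal G_{u-1}$, which determines $\kappa_u$,
$$I\big((\omega_{q_a})_a;\kappa\big)\le\sum_aI\big(\omega_{q_a};\kappa,\mathcal G_{q_a-1}\big)=\sum_aI\big(\omega_{q_a};\kappa^{(a)}\mid\mathcal G_{q_a-1}\big).$$
With all entries except $q_a$ fixed, conditional entropies telescope:
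$$\sum_uI(\omega_u;\kappa^{(a)}\mid\mathcal G_{u-1})\le\sum_u\big[H(\kappa^{(a)}\mid\mathcal G_{u-1})-H(\kappa^{(a)}\mid\mathcal G_u)\big]\le L\log N.$$
Averaging over $Q$ bounds the expected information by $L^2\log N/r$. Pinsker's and Jensen's inequalities give the claim. ∎

**Proof of Theorem 3.** Convergence implies tightness, so we prove the converse. Fix a worker $i$ and a round $\tau$. Put $Q_a=Q_{(i,\tau+a)}$, and let $S_a$ and $Y_a$ be the sender and the state attached to this message. If there is no message, set $S_a=0$, let $Y_a$ be a fixed point, and put $M_{0,y}=\mathrm{Id}$.

*Step 1: three facts about the routing.* As $\tau\to\infty$, the following hold.

- (F1) Fix $L$ and condition on the routing through round $\tau$. Outside an event of overall probability $o(1)$, the tuple $(Q_a)_{a\le L}$ can be coupled to agree with independent selections whose spread tends to infinity.
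- (F2) Under every limit law, the $S_a$ are independent, and $S_a$ owns any given $j\notin C_i$ with probability at least some $\gamma>0$.
- (F3) If the states are tight, then for each $\eta>0$ there is a compact $K$ with $\limsup_\tau\mathbb P(Y_a\notin K)\le\eta$ for every $a$.

For independent routing these are immediate, since $Q_a$ is independent of all earlier states.

For random-order service, the law of large numbers shows that all queues hold at least $\tau/3$ messages at round $\tau$, with probability $1-o(1)$. On that event, compare with selections that do not remove the messages served after round $\tau$. These are independent, have spread at least $\tau/3$, and can be coupled to the true ones with failure probability at most $3L^2/\tau$. This gives (F1), and (F2) with $\gamma=1/m$. On the same event, for fixed $a$ and large $\tau$, each of at most $m(\tau+a)$ messages has conditional probability at most $4/\tau$ given the past. Hence $\mathbb P(Y_a\notin K)\le5m\sup_{s,t}\mathbb P(X_s^t\notin K)+o(1)$ whenever $K$ contains the fixed point. This gives (F3).

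*Step 2: the ideal chain mixes.* For an environment $\vartheta=(x,(s_a,y_a)_{a\ge1})$, the *ideal chain* starts at $x$ and applies $G_iM_{s_a,y_a}$ in round $a$. Let $\mu_L^\vartheta$ be its law after $L$ rounds, restricted to all coordinates having been refreshed. Put $D_L(\vartheta)=D(\mu_L^\vartheta)$. This is non-increasing in $L$.

We couple runs with nearby starts and parameters by using the same coordinate choices, maximally coupled draws, and the same uniform variables in the tests. Until a draw or a decision differs, the two states agree on all refreshed coordinates. The probability (1) is continuous, and $x\mapsto f_j(\cdot\mid x)$ is continuous in total variation by Scheffé's lemma. The coupling therefore shows that $D_L$ is continuous in $\vartheta$.

Assume that the states are tight, and put $\Theta^\tau=(X_i^\tau,(S_a,Y_a)_{a\ge1})$. We claim that
$$\lim_{L\to\infty}\limsup_{\tau\to\infty}\mathbb ED_L(\Theta^\tau)=0.\tag{6}$$
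Otherwise there are $\delta>0$ and $\tau_n\to\infty$ with $\mathbb ED_n(\Theta^{\tau_n})\ge\delta$. By (F3), a subsequence of $\Theta^{\tau_n}$ converges in law in the product topology, say to $\Theta$. Monotonicity and continuity give $\mathbb ED_L(\Theta)\ge\delta$ for every $L$.

Divide $\Theta$ into blocks of $d$ rounds. Call a block *covering* if its $j$th sender owns $j$ for each $j\notin C_i$. By (F2), at least $n\gamma^d/2$ of the first $n$ blocks are covering, with probability tending to one. By (F3) and Markov's inequality, the probability that more than $n\gamma^d/4$ of the first $n$ blocks contain a parameter outside $K$ is at most $4d\eta\gamma^{-d}$. So with probability at least $1-4d\eta\gamma^{-d}$, infinitely many covering blocks have all their parameters in $K$.

For each such environment, Lemma 6 applies with $\ell=2d$ and $c=d^{-d}$. Since $\eta$ is arbitrary, $D_L(\Theta)\to0$ almost surely. This contradiction proves (6).

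*Step 3: comparison with the ideal chain.* Fix $L$ and $h>0$. Choose a measurable map $x\mapsto\hat x$ from $X$ to a finite subset, such that $|x-\hat x|\le h$ whenever $|x|\le1/h$.

We realize each message $u$ as follows, without changing the law of the algorithm. Let $\omega_u$ consist of $J_u$ and a fresh uniform variable. Use that variable to draw $\hat Z_u\sim f_{J_u}(\cdot\mid\hat Y_u)$ by inversion. Then draw $Z_u$ from a maximal coupling with $\hat Z_u$.

Condition on the routing through round $\tau$. Order the messages of these rounds by round and then by worker, and apply Lemma 8 with $\kappa_u=\hat Y_u$ and $\kappa_*=\hat X_i^\tau$. Set $e(q)=1$ if $q$ repeats a message or includes one sent after round $\tau$. For independent selections of spread $r$, this has probability at most $(m+1)L^2/r$. Thus (F1) and Lemma 8 give $\mathbb Ee(Q)\to0$ as $\tau\to\infty$.

Outside that exceptional event, run a *shadow worker* for $L$ rounds from $\hat X_i^\tau$. It makes its own Gibbs steps and processes the messages $(J_{Q_a},\hat Y_{Q_a},\hat Z_{Q_a})$. If the selected $\omega$'s were independent of the selected $\kappa$'s, it would be the ideal chain in the discretized environment $\hat\Theta^\tau$. Hence for every measurable $A$,
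$$\mathbb P(\text{shadow is fully refreshed and ends in }A)\ge\pi(A)-\mathbb ED_L(\hat\Theta^\tau)-\mathbb Ee(Q).$$

Couple the shadow with the real worker as in Step 2. The real states and parameters in the window are tight as $\tau\to\infty$. So are the real draws, since the full conditionals are continuous in total variation. By uniform continuity on compact sets, the probability that a draw or decision differs has $\limsup_\tau$ tending to zero as $h\to0$. The same is true of $\mathbb E|D_L(\hat\Theta^\tau)-D_L(\Theta^\tau)|$.

If no draw or decision differs and all coordinates are refreshed, the final states coincide. Taking the supremum over $A$, then $\tau\to\infty$, then $h\to0$, we obtain
$$\limsup_\tau\|\mathrm{Law}(X_i^{\tau+L})-\pi\|_{\rm TV}\le\limsup_\tau\mathbb ED_L(\Theta^\tau).$$
The left side does not depend on $L$, so (6) proves convergence.

*Step 4: bounded interactions.* If $V$ is bounded, then $b^{-1}\le f_j(z\mid x)/g_j(z)\le b$ for some $b$. Every test then accepts whenever its uniform variable is below $b^{-4}$. Distinct messages have independent coordinate choices given the routing. By (F1) and (F2), coordinate $j$ therefore stays unrefreshed for $L$ rounds with probability at most $(1-\gamma/(db^4))^L+o(1)$.

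Otherwise its final value is one of at most $2L$ draws, each of which, when it concerns coordinate $j$, has density at most $bg_j$. Hence
$$\limsup_t\mathbb P(|X_{ij}^t|>R)\le\Big(1-\frac\gamma{db^4}\Big)^L+2Lb\int_{|z|>R}g_j.$$
Letting $R\to\infty$ and then $L\to\infty$ proves tightness. ∎

## B Appendix: upper bound on the bias

We work under the hypotheses of Theorem 4. We first bound the fluctuations of each worker's transition kernel, and then the influence of a single update on that kernel.

Constants $K$ depend only on $\pi$ and $\gamma$, and constants $K_k$ may also depend on $k$. Both may change from line to line. Give row vectors the norm $|\xi|^2=\sum_x\xi(x)^2/\pi(x)$, and matrices the induced norm. Write $\|\cdot\|_p$ for the $L^p(\mathbb P)$ norm of either. Fix $t_0$ after which the spread and coverage bounds hold.

A *node* is a pair $v=(i,t)$. Write $t(v)=t$, $v_b=(i,t-b)$, $X_v=X_i^t$ and $p_v(u)=\mathbb P(Q_v=u)$. Order nodes by round and then by worker. Let $\mathcal F_{<u}$, $\mathcal F_{\le u}$ and $\mathcal F_\tau$ be the histories, including routing, before node $u$, through node $u$, and through round $\tau$. Put
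$$\partial_uW=\mathbb E[W\mid\mathcal F_{\le u}]-\mathbb E[W\mid\mathcal F_{<u}].$$

**Definition 9 (Three kernels).** Let $s(u)$ be the sender of message $u$, and let $R_u$ be the random kernel that applies (1) to this message. Given $\mathcal F_{<v}$, the transition at $v$ has kernel
$$P_v=G_i\Big(p_v(\varnothing)\,\mathrm{Id}+\sum_up_v(u)R_u\Big).$$
Define $\tilde P_v$ by replacing $R_u$ with $\mathbb E[R_u\mid\mathcal F_{<u}]=M_{s(u),X_{u_1}}$. Define the deterministic kernel $\bar P_v$ by replacing it with $\sum_y\pi(y)M_{s(u),y}$. Set $N_v=P_v-\tilde P_v$ and $T_v=P_v-\bar P_v$.

Both $\tilde P_v$ and $\bar P_v$ preserve $\pi$. The matrix $N_v$ is a sum of bounded martingale differences with weights $p_v(u)$. So for $t(v)>t_0$,
$$\mathbb EN_v=0,\qquad\|N_v\|_2\le K/\sqrt r,\qquad|\partial_uN_v|\le K/r.\tag{7}$$
Put $\xi_v=\delta_{X_v}-\pi$. Then
$$\tilde P_v-\bar P_v=\sum_up_v(u)\sum_y\xi_{u_1}(y)\,G_iM_{s(u),y}.\tag{8}$$
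Let $\Delta_v=\delta_{X_v}-\delta_{X_{v_1}}P_v$, which is a martingale difference in the order of the nodes. For every $\pi$-invariant kernel $A$,
$$\xi_v=\xi_{v_1}A+\xi_{v_1}(P_v-A)+\pi N_v+\Delta_v.\tag{9}$$
Each term on the right has entries summing to zero.

**Lemma 10 (Contraction of the averaged kernels).** *There is a $\theta\in[1/2,1)$, depending only on $\pi$ and $\gamma$, such that $|\xi A|\le\theta|\xi|$ whenever $\xi$ sums to zero and $A$ is $\bar P_v$ or a conditional expectation of $\tilde P_v$, with $t(v)>t_0$.*

*Proof.* Each such kernel is $G_iM$, where $M$ is a mixture of the identity and elementary MH steps that gives weight at least $\gamma/d$ to each $j\notin C_i$. As the mixture and the set $C_i$ vary, these kernels form a compact set.

Both factors are reversible and have positive diagonal. By Jensen's inequality neither increases the norm, and equality forces $\xi/\pi$ to be constant across each of its possible transitions. If $|\xi G_iM|=|\xi|$, it follows first that $\xi/\pi$ does not depend on the coordinates in $C_i$, so that $\xi G_i=\xi$, and then that it does not depend on the others. Hence $\xi=0$. Compactness gives $\theta$. ∎

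**Lemma 11 (Fluctuations).** *There is a $t_1>t_0$ such that $\|T_v\|_2\le K/\sqrt r$ whenever $t(v)\ge t_1$.*

*Proof.* Call finitely supported deterministic weights $a(w)$ *admissible* if $\sum_w|a(w)|\le1$ and $\max_w|a(w)|\le1/r$. For $w=(i,t)$ and $\tau<t$, put
$$A_w^\tau=\mathbb E[\tilde P_w\mid\mathcal F_\tau],\qquad\zeta_w^\tau=\xi_{(i,\tau)}A^\tau_{(i,\tau+1)}\cdots A^\tau_{(i,t)}.$$
We prove two statements by induction on $k$.

- $(\mathrm a_k)$ If $t_0\le\tau<t(v)\le\tau+k$, then $\|\tilde P_v-A_v^\tau\|_2\le K_k/\sqrt r$.
- $(\mathrm b_k)$ For admissible $a$ and deterministic times satisfying $t_0\le\tau(w)<t(w)\le\tau(w)+k$, we have $\|\sum_wa(w)(\xi_w-\zeta_w^{\tau(w)})\|_2\le K_k/\sqrt r$.

Statement $(\mathrm a_1)$ holds because $\tilde P_v$ is determined by earlier rounds.

Assume $(\mathrm a_k)$, and iterate (9) from $w$ back to round $\tau(w)$ using the kernels $A^{\tau(w)}$. The terms containing $P-A$ or $N$ are bounded by $K_k/\sqrt r$ in $L^2$. For each fixed lag $b<k$, the remaining terms are $a(w)\Delta_{w_b}$ times bounded $\mathcal F_{<w_b}$-measurable matrices. They are orthogonal as $w$ varies, and $\sum_wa(w)^2\le1/r$. This proves $(\mathrm b_k)$.

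Next apply $(\mathrm b_k)$, with constant $\tau(w)=\tau$, to the entries of (8). It shows that for $t(v)\le\tau+k+1$, the matrix $\tilde P_v$ is within $K_{k+1}/\sqrt r$ in $L^2$ of an $\mathcal F_\tau$-measurable matrix. This proves $(\mathrm a_{k+1})$.

Let $e_n$ be the supremum of $\|\sum_wa(w)\xi_w\|_2$ over admissible weights supported on rounds at least $n$. This decreases to a finite limit $e$. Since $p_v(u)\to0$ for each fixed $u$, equation (8) gives
$$\limsup_{t(v)\to\infty}\|\tilde P_v-\bar P_v\|_2\le Ke.\tag{10}$$

Use $(\mathrm b_L)$ with $\tau(w)=t(w)-L$, for weights supported on rounds at least $n+L$, where $n\geq t_0$. Replace the factors $A$ in $\zeta_w^{\tau(w)}$ by the corresponding $\bar P$, one at a time. By Lemma 10 and conditional Jensen, this costs at most $KL\theta^L\sup_{t(v)>n}\|\tilde P_v-\bar P_v\|_2$. What remains is
$$\sum_wa(w)\,\xi_{w_L}\big(\bar P_{w_{L-1}}\cdots\bar P_w-\mathbf 1\pi\big).$$
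The matrices in parentheses are deterministic, with entries bounded by $K\theta^L$. Absorbing these entries into the weights bounds the $L^2$ norm of the sum by $K\theta^Le_n$.

Letting $n\to\infty$ gives $e\le K_L/\sqrt r+KL\theta^Le$. Choose $L$ with $KL\theta^L\le1/2$. Then $e\le K/\sqrt r$, and (7) and (10) finish the proof. ∎

For $t(w)-k\ge t_1$, iterating (9) with $A=\bar P$ now gives
$$\xi_{w_1}=\xi_{w_{k+1}}B_{k+1}+\sum_{b=1}^k\Delta_{w_b}B_b+E_w,\qquad\|E_w\|_2\le K/\sqrt r.\tag{11}$$
Here $B_b=\bar P_{w_{b-1}}\cdots\bar P_{w_1}$, with $B_1=\mathrm{Id}$, contracts zero-sum vectors by $\theta^{b-1}$. By Cauchy–Schwarz, $\|E_wT_w\|_1\le K/r$.

**Lemma 12 (Influence).** *Let $\alpha_l$ be the supremum of $\|\partial_uT_v\|_1$ over nodes with $t(u)\ge t_1$ and $t(v)=t(u)+l$. Then $\sum_{l\ge1}\theta^l\alpha_l\le K/r$.*

*Proof.* Put $\beta_k=\sum_{l=1}^k\theta^l\alpha_l$, with $\beta_0=0$. Fix $u$ with $t(u)\ge t_1$. Let $w$ be a node of a different worker, with $k=t(w)-t(u)\ge1$.

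Multiply (11) by $T_w$, and consider a term $WT_w$ other than $E_wT_w$. There are two cases.

- If $W$ is $\mathcal F_{<u}$-measurable, which covers the first term and also the term $b=k$ when $w_k$ precedes $u$, then $\partial_u(WT_w)=W\partial_uT_w$. Its $L^1$ norm is at most $K\theta^k\alpha_k$.
- In the remaining terms, $W=\Delta_{w_b}B_b$ with $w_b$ after $u$. Then $\mathbb E[WT_w\mid\mathcal F_{<w_b}]=\mathbb E[W\partial_{w_b}T_w\mid\mathcal F_{<w_b}]$. The tower property gives $\|\partial_u(WT_w)\|_1\le K\theta^b\alpha_b$.

Thus $\|\partial_u(\xi_{w_1}T_w)\|_1\le K(1/r+\beta_k)$. Applying $\partial_u$ to (9) with $A=\bar P_w$, and using (7), we get
$$\|\partial_u\xi_w\|_1\le\theta\|\partial_u\xi_{w_1}\|_1+K(1/r+\beta_k).$$
Also $\partial_u\xi_{w_k}=0$, since workers act conditionally independently within a round. It follows that $\|\partial_u\xi_w\|_1\le K(1/r+\beta_k)$.

Now let $t(v)=t(u)+l$, and apply $\partial_u$ to (8). States from rounds before $t(u)$ contribute nothing. At most $l$ of the other states belong to the worker of $u$, and together they contribute at most $Kl/r$. The rest contribute at most $K(1/r+\beta_{l-1})$. With (7), this gives $\alpha_l\le K(l/r+\beta_{l-1})$, and hence
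$$\beta_l\le(1+K\theta^l)\beta_{l-1}+Kl\theta^l/r.$$
Both $\prod_l(1+K\theta^l)$ and $\sum_ll\theta^l$ are finite, so $\sup_l\beta_l\le K/r$. ∎

**Proof of the upper bound in Theorem 4.** Take $k=t(w)-t_1$ in (11). Since $\mathbb E[\Delta_{w_b}B_bT_w]=\mathbb E[\Delta_{w_b}B_b\,\partial_{w_b}T_w]$, Lemma 12 gives
$$|\mathbb E[\xi_{w_1}T_w]|\le K\theta^k+K\sum_{b=1}^k\theta^b\alpha_b+K/r\le K\theta^k+K/r.$$
Taking expectations in (9) with $A=\bar P_w$ yields
$$|\mathbb E\xi_w|\le\theta|\mathbb E\xi_{w_1}|+K\theta^{t(w)-t_1}+K/r.$$
Hence $\limsup_{t(w)\to\infty}|\mathbb E\xi_w|\le K/r$. Finally, $\|\mathrm{Law}(X_w)-\pi\|_{\rm TV}\le\frac12|\mathbb E\xi_w|$ by Cauchy–Schwarz. ∎
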